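# The Price of Tie-Breaking in Guiding a Present-Biased Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

In $T$-path-Editing, a principal makes as few arc edits as possible so that a present-biased agent performs a set of critical tasks. The agent resolves ties by a given order on the arcs. Belova et al. (2026) gave a fixed-parameter algorithm for treewidth plus the number $|L|$ of distinct path costs, but it solves a robust variant in which every resolution of ties must succeed. We ask what it takes to guide the agent whose order is given.

This problem is W[1]-hard parameterized by vertex cover number, even when all costs are zero (with parallel arcs, which the model allows). Moreover, three parameters that are equally good for the robust variant now separate, when each is combined with $|L|$. Vertex cover admits a fixed-parameter $(1+\varepsilon)$-approximation. Tree-depth admits a fixed-parameter $p$-approximation, where $p$ is the largest number of arcs on a directed path. Feedback vertex set admits no fixed-parameter $m^{1-\varepsilon}$-approximation on $m$-arc graphs, unless FPT = W[1].

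For tree-depth, the ratio $p$ cannot be made constant unless FPT = W[1], and cannot be lowered to $p^{1-\varepsilon}$ under the Strongish Planted Clique Hypothesis.

## 1 Introduction

A person with present bias feels the next task in full and discounts all later ones. Kleinberg and Oren [9] modeled such a person as an agent who walks through a directed acyclic graph (DAG) and replans at every vertex. Belova, Dementiev, Fomin, Golovach and Ignatiev [2] added a principal who changes the graph to make the agent perform prescribed tasks. Belova, Dementiev, Ignatiev and Sagunov [3] studied the principal's problem on structured graphs. We study the part of their model that says what the agent does when two plans look equally good.

**Problem Setting.** An instance consists of:

- a DAG $G$, with parallel arcs allowed, a start $s$, a goal $t$, and critical arcs $T\subseteq E(G)$;
- additional arcs $A$ such that $H=G+A$ is acyclic;
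- costs $w:E\to\mathbb N_0$, where $E=E(H)$ and $m=|E|$;
- a bias $\beta\in(0,1]$, a reward $r$, and a linear order on $E$, called the *ranking*.

We discard vertices that lie on no $s$–$t$ path of $H$. If this removes a critical arc, the instance is infeasible.

Let $F\subseteq E$ be the arc set after editing. Its *price* is $|F\,\triangle\,E(G)|$. Write $d_F(v)$ for the distance from $v$ to $t$ in $F$. The *perceived cost* of an arc $e=(u,v)$ is
$$\zeta_F(e)=w(e)+\beta\,d_F(v).$$
At $u\ne t$, the agent takes the first-ranked arc among the arcs of $F$ leaving $u$ with least perceived cost. If there is no such arc, or this cost exceeds $\beta r$, he abandons the task. We call $F$ a *solution* if he walks from $s$ to $t$ and uses every arc of $T$.

> **$T$-path-Editing**
>
> **Input:** An instance as above.
>
> **Task:** Find a solution of minimum price $\mathrm{OPT}$, or report that none exists.

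**Problem Motivation.** Let $L$ be the set of costs of paths of $H$ that end in $t$. It can be computed in $(|L|+m)^{O(1)}$ time [3]. Theorem 1 of [3] states an $|L|^{O(\mathrm{tw})}m^{O(1)}$ algorithm for $T$-path-Editing. However, as the appendix of [3] explains, that algorithm makes the agent traverse $T$ under *arbitrary* priorities. We call this the *robust* variant.

A principal who knows the ranking can leave in place every tied alternative that the agent ranks low. Can she exploit this knowledge efficiently, or at least approximately?

**Model Example.** An employee may submit any one of the reports $a_1,\dots,a_n$. They take equal effort, so he picks the first on the menu. His manager needs $a_2$. The graph consists of the zero-cost paths $s\,a_i\,t$, and $T=\{(a_2,t)\}$. Deleting $(s,a_1)$ is a solution, whereas the robust variant needs $n-1$ deletions. Thus the robust optimum can be a very poor approximation.

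**Graph Parameters.** We write $\mathrm{tw}$, $\mathrm{td}$, $\mathrm{vc}$ and $\mathrm{fvs}$ for the treewidth, tree-depth, vertex cover number and feedback vertex number of the multigraph underlying $H$. Two parallel arcs count as a cycle. We write $p$ for the largest number of arcs on a directed path of $H$.

**Parameterized complexity.** We use the terminology of [4]. An *FPT $\rho$-approximation* runs in fixed-parameter time and, whenever a solution exists, returns one of price at most $\rho\cdot\mathrm{OPT}$. Running times count arithmetic operations.

**Our Contribution.** We show that $T$-path-Editing is W[1]-hard for $\mathrm{vc}$ even when $|L|=1$. Hence the running time of [3, Theorem 1] cannot be achieved for a given ranking unless FPT = W[1]. This does not affect the robust variant. Our main result recovers an approximate version on graphs with short paths.

**Theorem 1.** *$T$-path-Editing admits a $p$-approximation running in time $(2|L|)^{(\mathrm{tw}+2)^{O(p)}}\cdot m^{O(1)}$.*

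The table summarizes our results. The lower bounds hold for $A=\emptyset$ and every fixed rational $\beta\in(0,1)$. They assume FPT ≠ W[1], except where the Strongish Planted Clique Hypothesis (SPCH) is named.

| Parameter | Achievable in FPT time | Not achievable in FPT time |
|---|---|---|
| $\mathrm{vc}+\lvert L\rvert$ | ratio $1+\varepsilon$ (Theorem 2) | exact solution (Theorem 3) |
| $\mathrm{td}+\lvert L\rvert$, or $\mathrm{tw}+p+\lvert L\rvert$ | ratio $p$ (Theorem 1) | constant ratio; ratio $p^{1-\varepsilon}$ under SPCH (Theorem 5) |
| $\mathrm{fvs}+\lvert L\rvert$, or $\mathrm{tw}+\lvert L\rvert$ | | ratio $m^{1-\varepsilon}$ (Theorem 4) |

**Related Work.** The closest results are in [2, 3]. Besides the treewidth algorithm, [3] gives an $m^{O(\mathrm{vc}^2)}$ algorithm that does respect the ranking. W[1]-hardness was known for pathwidth and $\mathrm{fvs}$ [2], and for $p+\mathrm{vc}$ [3], but those reductions do not bound $|L|$. From [3] we take two ideas: labeling vertices by their distances to $t$, and treating the vertices outside a vertex cover independently.

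Two of our reductions use a path that the agent plans to take and then rejects. This device comes from [9], and Fomin and Strømme [5] used it to prove hardness of finding motivating subgraphs. Preference lists are also known to cause W[1]-hardness for treewidth in stable marriage problems [6].

Our algorithms repeatedly discard the first remaining option, in the manner of arc consistency for max-closed constraints [7]. They also use color coding [1, 12] and a form of weak reachability [8].

## 2 Approximation Scheme on Bounded Vertex Cover Graphs

Both approximation algorithms replace the ranking by a set of *banned* arcs. Call $B\subseteq E$ a *prefix* if, at every vertex, its arcs form an initial segment of the ranked outgoing arcs. For $e\in F$, consider the condition
$$\zeta_F(e)\le\beta r,\quad\text{and}\quad \zeta_F(e)\le\zeta_F(e')\ \text{ for all $e'\in F$ with the same tail, strictly if } e'\in B. \tag{1}$$

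**Observation 1.** *Let $B$ be a prefix and $e\in F\setminus B$. If the agent at the tail of $e$ takes $e$, then (1) holds. The converse is true when $e$ is the first arc of $E\setminus B$ at its tail.*

*Proof.* Every banned arc at this tail precedes $e$. In the second case, the banned arcs at this tail are exactly those preceding $e$. ∎

To *subdivide* $e=(u,v)$, replace it by arcs $(u,x)$ and $(x,v)$ through a new vertex $x$. The first half inherits the cost and rank of $e$ and its membership in $G$, $A$ and $T$. The second half belongs to $G$ and costs zero.

**Observation 2.** *Subdivision preserves $L$, and solutions convert in both directions with no increase in price.*

*Proof.* In one direction, keep the second half and treat the first half as $e$. In the other, keep $e$ exactly when both halves are present. Distances and choices at old vertices are unchanged. The perceived cost at $x$ is at most that of the arc entering $x$, so the agent does not abandon there. ∎

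The next statement follows by composing the perfect hash families of [12] with all maps from $[x]$ to $\Lambda$.

**Proposition 1.** *Given finite sets $V,\Lambda$ and an integer $x\ge1$, one can list in time $(2|\Lambda|)^{O(x)}|V|^{O(1)}$ a family of maps $V\to\Lambda$ that contains an extension of every partial map defined on at most $x$ elements.*

**Theorem 2.** *For $0<\varepsilon\le1$, $T$-path-Editing admits a $(1+\varepsilon)$-approximation running in time $(2|L|\cdot\mathrm{vc}/\varepsilon)^{O(\mathrm{vc})}m^{O(1)}$.*

*Proof.* Compute a vertex cover $C\supseteq\{s,t\}$ with $|C|\le2\mathrm{vc}+2$, and subdivide all arcs inside $C$. Let $I$ be the set of remaining vertices. The sets $E_g$ of arcs incident with $g\in I$ now partition $E$. The price of $S\subseteq E_g$ means the number of edits within $E_g$.

The algorithm enumerates several guesses, checks each resulting arc set by simulating the agent, and returns the cheapest solution found. It therefore suffices to analyze the correct guess. Fix an optimal solution $F^*$ with agent's path $P^*$, and guess $K=\mathrm{OPT}$. The case $K=0$ is checked directly, so let $K\ge1$.

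**Guessing the values on the cover.** For each $c\in C$, guess $d(c)=d_{F^*}(c)$. Guess the vertices $s=c_0,\dots,c_h=t$ of $C$ on $P^*$. For $i<h$, guess the perceived cost $z_i$ of the arc of $P^*$ leaving $c_i$. It has the form $\ell-\ell'+\beta\ell'$ with $\ell,\ell'\in L$.

For $S\subseteq E_g$, put $\hat d_S=\min\{w(f)+d(c): f=(g,c)\in S\}$. Given a prefix $B$, call $S$ *safe* if every arc $e=(c,g)\in S$ satisfies:

- $d(c)\le w(e)+\hat d_S$;
- if $c=c_i$, then $z_i\le w(e)+\beta\hat d_S$, strictly when $e\in B$.

We also define two kinds of *jobs*.

- There is a *support job* for every $c\ne t$ with $d(c)<\infty$. The set $S$ does it if it contains an arc $e=(c,g)$ with $d(c)=w(e)+\hat d_S$.
- There is a *step job* for every $i<h$. The set $S$ does it *through* $e=(c_i,g)\in S$ if three conditions hold. First, $z_i=w(e)+\beta\hat d_S$. Second, the agent at $g$, evaluating $S$ with the distances $d$, takes an arc $f$ to $c_{i+1}$. Third, $\{e,f\}$ contains every critical arc leaving $c_i$ or entering $c_{i+1}$.

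**Guessing who does the jobs.** Assign each job to a vertex $g$ for which $F^*\cap E_g$ does it, giving step job $i$ to the successor of $c_i$ on $P^*$. Let $g_1^*,\dots,g_q^*$ be the distinct vertices used, where $q\le2|C|$. Let $J_j$ be the set of jobs of $g_j^*$; it contains at most one step job. Put $\eta=\varepsilon K/(2q)$. We guess:

- the sets $J_j$;
- the price of $F^*\cap E_{g_j^*}$, rounded up to a multiple $k_j$ of $\eta$;
- disjoint sets $I_1,\dots,I_q\subseteq I$ with $g_j^*\in I_j$, using Proposition 1.

An *offer* for $j$ is a safe set $S\subseteq E_g$, with $g\in I_j$, that does all of $J_j$ at price at most $k_j$. An arc leaving $c_i$ is *viable* if, for the $J_j$ containing step job $i$, some offer for $j$ does that job through it.

Offers and cheapest safe sets can be found in polynomial time. Try every $g$, every arc attaining $\hat d_S$ (or the value $\infty$), and, for a step job, every $e$ and $f$. These arcs are required, and each arc of $E_g$ is now individually permitted or forbidden. Remove the forbidden arcs and leave the remaining optional arcs as in $G$. For each support job still undone, add one permitted arc that does it, if there is one. Different support jobs use different arcs, so this is optimal.

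**Banning arcs.** Start with $B=\emptyset$. While the first unbanned arc at some $c_i$ is not viable, add it to $B$.

No arc of $P^*$ is ever banned. Indeed, as long as $B\cap P^*=\emptyset$, Observation 1 shows that every $F^*\cap E_g$ is safe. Hence the arcs of $P^*$ leaving $C$ are viable.

When the loop ends, choose an offer for each $j$, at a vertex $g_j$. If $J_j$ has a step job, choose an offer through the first unbanned arc. For $g\in I$, let $b(g)$ be the least price of a safe subset of $E_g$. Use such a subset at each $g\notin\{g_1,\dots,g_q\}$. Let $F$ be the union of all chosen sets.

**Claim 1.** *$F$ is a solution of price at most $K+q\eta+\sum_{j:\,g_j\ne g_j^*}b(g_j^*)$.*

*Proof of Claim 1.* Induction in reverse topological order gives $d_F=d$ on $C$: safety gives $d_F\ge d$, and the support jobs give equality. By Observation 1, the agent at $c_i$ takes the first unbanned arc. The step jobs lead him from each $c_i$ to $c_{i+1}$ and through all of $T$.

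For every $g$, the number $b(g)$ is at most the price of $F^*\cap E_g$. So the offers, together with the terms $b(g)$ for $g\notin\{g_1^*,\dots,g_q^*\}$, contribute at most $K+q\eta$. The remaining terms are those in the statement. ⌟

**Branching on expensive vertices.** If $b(g_j^*)\le\eta$ whenever $g_j\ne g_j^*$, then $F$ has price at most $(1+\varepsilon)K$. Otherwise some $g_j^*$ has $b(g_j^*)>\eta$ and $|I_j|\ge2$. Since $\sum_g b(g)\le K$, at most $2q/\varepsilon$ vertices have $b(g)>\eta$. We abort any branch with more.

After recording $F$, the algorithm branches over all such vertices $g$ that lie in a set $I_j$ of size at least two. It replaces $I_j$ by $\{g\}$ and restarts the banning loop. Unless $F$ was already good enough, one branch preserves $g_j^*\in I_j$ for all $j$. Each branching creates a new singleton, so a good solution appears within depth $q$.

**Running time analysis.** There are $(2|L|\cdot\mathrm{vc}/\varepsilon)^{O(\mathrm{vc})}m^{O(1)}$ guesses. Each has a search tree with $O((2q/\varepsilon)^q)$ nodes, and each node takes polynomial time. ∎

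## 3 Parameter Landscape

The proof of Theorem 1 uses the same loop. For a fixed $B$, condition (1) does not mention the ranking, so it can be handled by dynamic programming. When the loop ends, the first unbanned arcs trace an $s$–$t$ path. Each arc of this path is justified by its own edit set of price at most $\mathrm{OPT}$. The main step is to merge these at most $p$ edit sets, which may conflict with one another. The proof is in the appendix.

We have $\mathrm{tw}<\mathrm{td}$ and $p<2^{\mathrm{td}}$. Also, $|L|\le(p+1)^{c}$ when there are $c$ distinct arc costs [3, Lemma 1]. This gives the following.

**Corollary 1.** *$T$-path-Editing has an FPT $p$-approximation parameterized by $\mathrm{td}+|L|$, and also by $\mathrm{td}$ plus the number of distinct arc costs.*

Exact solutions can be obtained by storing the agent's chosen arc at each vertex of a bag. This routine variant of the dynamic program in [3] is also proved in the appendix.

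**Lemma 1.** *$T$-path-Editing can be solved in time $(2|L|\Delta)^{O(\mathrm{tw})}m^{O(1)}$, where $\Delta$ is the maximum out-degree of $H$.*

Thus the XP bounds of [3] for $\mathrm{vc}$, $\mathrm{td}$ and $\mathrm{fvs}$ hold for a given ranking too. The next section shows that the dependence on $\Delta$ cannot be removed unless FPT = W[1].

## 4 Hardness of $T$-path-Editing

All instances in this section have $A=\emptyset$. We take $\beta r$ larger than the sum of all costs. Unspecified costs are zero, and unspecified ranks are arbitrary.

A *stage* has an entry, an exit, and a ranked list of *options*. An option is a vertex with an arc from the entry and an arc to the exit. Stages are arranged in a sequence, and a critical arc leads from each exit to the next entry, or to $t$ after the last stage. Unless stated otherwise, $s$ is the first entry. In each construction, the agent in a solution must pass from entry to exit of every stage.

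A *heavy* arc consists of $M$ consecutively ranked parallel copies. It survives in every solution of price less than $M$. A vertex is *alive* if it can reach $t$ after the edits, and *dead* otherwise.

Our first two reductions start from Multicolored Clique, which is W[1]-hard [4]. Its input is a $k$-partite graph, $k\ge2$, with vertices $(i,a)\in[k]\times[N]$. We may assume that every two parts are joined by an edge. The question is whether there is a $k$-clique.

Both reductions begin with stages $X_1,Y_1,\dots,X_k,Y_k$, each with options $1,\dots,N$. Options are ranked increasingly in $X_i$ and decreasingly in $Y_i$. A later vertex *watches* $(i,a)$ if it receives heavy arcs from the entries of $X_i$ and $Y_i$, each ranked after option $a$ and before the next option. Given a solution, let $x_i$ and $y_i$ be the options that the agent chooses at these two entries.

**Theorem 3.** *$T$-path-Editing is W[1]-hard parameterized by $\mathrm{vc}$, even if $A=\emptyset$ and all costs are zero.*

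*Proof.* Append stages $Z_1,\dots,Z_k$, where option $a\in[N]$ of $Z_i$ watches $(i,a)$. For every edge of the input graph, add a vertex that watches both its ends and has one arc to $t$. Let $W$ be the total number of watchers.

Give option $a$ of $X_i$ exactly $(W+1)(N-a)$ arcs to $t$. Give option $a$ of $Y_i$ exactly $(W+1)(a-1)$ arcs to $t$. These *traps* are ranked before the arc to the exit. Set
$$K_0=k(W+2)(N-1),\qquad K=K_0+W-k-\tbinom k2,\qquad M=K+1.$$
The entries, the exits and $t$ form a vertex cover of size $6k+1$. As all costs are zero, the agent always takes the first surviving arc with a live head.

Suppose there is a solution of price at most $K$. If a watcher of $(i,a)$ is alive, the ranking forces $x_i\le a\le y_i$. The option chosen in $Z_i$ is alive, so $x_i\le y_i$.

In $X_i$ and $Y_i$, each option ranked before the chosen one has lost its arc from the entry or its arc to the exit. The chosen option has lost all its traps. These two stages therefore account for at least
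$$(x_i-1)+(W+1)(N-x_i)+(N-y_i)+(W+1)(y_i-1)=(W+2)(N-1)+W(y_i-x_i)$$
deletions. Since $K<K_0+W$, we get $x_i=y_i$ for all $i$.

Each dead watcher has lost its only outgoing arc, so at least $k+\binom k2$ watchers are alive. The only candidates are option $x_i$ of each $Z_i$ and the edges among the vertices $(i,x_i)$. Hence these vertices form a clique.

Conversely, let the vertices $(i,a_i)$ form a clique. In $X_i$ and $Y_i$, delete the arcs to the options ranked before $a_i$, and the traps of option $a_i$. Delete the outgoing arc of every watcher that watches a vertex outside the clique. This makes $K$ deletions, and the agent takes option $a_i$ in each of $X_i$, $Y_i$ and $Z_i$. ∎

The parameter grows only linearly. So an $f(\mathrm{vc})\,m^{o(\mathrm{vc})}$ algorithm for zero costs would solve Multicolored Clique in time $f'(k)\,N^{o(k)}$.

For the rest of the section, fix a rational $\beta\in(0,1)$ and a positive integer $\gamma$ with $\beta(\gamma+1)<\gamma$. The agent then prefers paying $\gamma+1$ later to paying $\gamma$ now.

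**Theorem 4.** *For fixed $\varepsilon\in(0,1)$, $T$-path-Editing has no FPT $m^{1-\varepsilon}$-approximation parameterized by $\mathrm{fvs}+|L|$, unless FPT = W[1].*

*Proof.* After $X_1,Y_1,\dots,X_k,Y_k$, append a stage $Z_{ij}$ for each $i<j$. Its options are the edges between parts $i$ and $j$, and each option watches both its ends. The critical arc leaving each $X_i$ costs $1$, and the critical arc entering $t$ costs $\gamma$.

Denote the options of $Y_i$ by $u_{i,1},\dots,u_{i,N}$, and put $u_{i,N+1}=t$. For each $a\in[N]$, add:

- a *chain arc* from $u_{i,a}$ to $u_{i,a+1}$, of cost zero;
- a *lure arc* from option $a$ of $X_i$ to $u_{i,a+1}$, of cost $\gamma$.

Removing the entries, the exits and $t$ leaves a forest, so $\mathrm{fvs}=O(k^2)$. All path costs are at most $(k+1)\gamma$, so $|L|=O(k)$. Let $m_0$ be the number of arcs when each heavy arc is counted once, and set $M=m_0^{\lceil3/\varepsilon\rceil}$.

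**A clique gives a solution of price at most $m_0$.** A clique $\{(i,a_i)\}$ selects one option in every stage. For each other option, delete its arc from the entry of its own stage and its arc to the exit. Also delete the chain arc leaving each $u_{i,a_i}$.

All entries and all selected options now have distance $\gamma$; in $X_i$ this distance is attained through the lure arc. At each entry, the selected option precedes all arcs to live watchers of later stages, so the agent takes it. At the selected option of $X_i$, he compares $\beta(\gamma+1)$ with $\gamma$ and moves to the exit. Thus he uses all critical arcs.

**A solution of price less than $M$ gives a clique.** Once at distance zero, the agent uses only arcs of cost zero. Since he must use the last critical arc, no vertex of his path except $t$ has distance zero.

In fact, every such vertex $v$ has distance at least $\gamma$. A cheaper path from $v$ would avoid the lure arcs and the last critical arc. It would therefore end in a zero-cost path along a chain, starting at $v$ or at the entry of some $Y_j$. Both vertices lie on the agent's path, a contradiction.

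The agent's option in $Z_{ij}$ has distance $\gamma$. Let $(i,a)$ be either of its ends. The entries of $X_i$ and $Y_i$ have arcs to this option, of perceived cost $\beta\gamma$. So the options chosen at these entries have distance exactly $\gamma$, and the ranking gives $x_i\le a\le y_i$.

From option $x_i$ of $X_i$, every route through the exit costs at least $\gamma+1$. Its distance is therefore attained through the lure arc, and the whole chain from $u_{i,x_i+1}$ to $t$ survives. The vertices of this chain have distance zero, so $y_i\le x_i$. Hence $a=x_i$ for every chosen edge with an end $(i,a)$, and the vertices $(i,x_i)$ form a clique.

Finally, $m\le m_0M$ gives $m^{1-\varepsilon}m_0<M$. An $m^{1-\varepsilon}$-approximation therefore decides Multicolored Clique. ∎

For tree-depth we reduce from constraint satisfaction. An *$h$-CSP* has $k$ variables with finite domains and $q$ constraints. Each constraint concerns $h$ distinct variables and explicitly lists a nonempty set of allowed tuples. Lists of values, one list per variable, *cover* the instance if every constraint has an allowed tuple whose entries lie in the corresponding lists.

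**Lemma 2.** *Fix $h\ge2$. From an $h$-CSP $\Pi$ and an integer $\rho\ge1$, one can build in time polynomial in $|\Pi|+\rho$ an instance of $T$-path-Editing with $p,\mathrm{td},|L|=O(q)$ and the following property. If $\Pi$ is satisfiable, the instance is feasible, and every $\rho$-approximate solution yields in polynomial time covering lists of total size at most $2\rho k$.*

*Proof.* For each constraint, with tuple set $R$, create a *block* of consecutive stages $U,V_1,\dots,V_h$. Each stage has one option for every $x\in R$, and all use the same order on $R$. Call these options $o_x$ in $U$ and $o_x^\ell$ in $V_\ell$. The critical arc leaving $U$ costs $\gamma+1$. Let $u$ be the head of the critical arc leaving $V_h$.

For each $x\in R$, add:

- a vertex $a_x$, an arc $(o_x,a_x)$ of cost $\gamma$, an arc $(a_x,u)$, and a heavy arc to $a_x$ from the entry of every $V_\ell$;
- for every $\ell$, a vertex $g_x^\ell$, a heavy arc to it from the entry of $U$, and a heavy arc $(g_x^\ell,o_x^\ell)$ of cost $\gamma$.

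Each of these arcs that leaves an entry is ranked after option $x$ and before the next option.

Concatenate the blocks, and add a new source $s$ with a critical arc to the first entry. Let $W=(h+3)\sum|R|$, summed over the constraints, and let $M=2\rho kW+1$. For each variable $i$ and value $c$, add a vertex $v_{i,c}$. It receives $W$ parallel arcs from $s$, ranked before the critical arc. It has a heavy arc to every option $o_x^\ell$ whose constraint has $i$ as its $\ell$-th variable and whose tuple has $x_\ell=c$.

A path uses $O(h)$ arcs and pays at most $\gamma+1$ in each block, so $p,|L|=O(q)$. Removing $s$, $t$, the entries and the exits leaves the edges $o_xa_x$ and trees with at most three levels rooted at the vertices $v_{i,c}$. Thus $\mathrm{td}=O(q)$.

**From an assignment to a solution.** A satisfying assignment selects one tuple in each block. For every other tuple $x$, delete the $h+3$ arcs leaving $o_x$, $a_x$ and the vertices $o_x^\ell$. Also delete the arcs from $s$ to the $k$ vertices of the assigned values. The price is at most $(k+1)W\le2kW$.

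All other value vertices are dead, so the agent starts with the critical arc. At each entry, the arcs with live heads are tied, and the selected option comes first. At the selected $o_x$, he rejects $a_x$ because $\beta(\gamma+1)<\gamma$. So this is a solution.

**From a solution to lists.** Let $F$ be a solution of price at most $2\rho kW<M$. Fix a block and put $D=d_F(u)$. Suppose the agent chooses $x$ in $U$ and $y$ in $V_\ell$. Then $d_F(o_y^\ell)=D$, so the arc to $g_y^\ell$ has perceived cost $\beta(\gamma+D)$.

The arc to $o_x$ has that same perceived cost if the path $o_x\,a_x\,u$ survives, and a larger one otherwise. Hence this path survives and $x\le y$. At the entry of $V_\ell$, the arc to $a_x$ now ties with the arc to $o_y^\ell$, which gives $y\le x$. The agent thus uses the same tuple $x$ throughout the block.

Let $i$ be the $\ell$-th variable of the constraint. Then $d_F(v_{i,x_\ell})\le D$. The first entry has distance at least $D$, because all its paths to $t$ pass through $u$. So all $W$ arcs from $s$ to $v_{i,x_\ell}$ have been deleted.

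Put $c$ in the list of $i$ whenever all arcs from $s$ to $v_{i,c}$ are deleted. These lists cover $\Pi$ and have total size at most $2\rho k$. ∎

We combine the lemma with two published results. SPCH asserts that, for some $\delta\in(0,1/2)$, no $n^{o(\log n)}$-time algorithm distinguishes $G(n,1/2)$ from the same graph with a planted $\lceil n^\delta\rceil$-clique, with error at most $1/3$ on each distribution. Densest $K$-Subgraph asks for $K$ vertices that span as many edges as possible.

**Proposition 2** (Average Baby PIH [10]). *Unless FPT = W[1], for every constant $c>1$, no FPT algorithm with parameter $k$ distinguishes satisfiable 2-CSPs from those with no covering lists of total size at most $ck$.*

**Proposition 3** ([11, Theorem 2]). *Under SPCH, Densest $K$-Subgraph has no $o(K)$-approximation in time $f(K)n^{O(1)}$, even on graphs that contain a $K$-clique.*

**Theorem 5.** *Parameterized by $\mathrm{td}+|L|$, $T$-path-Editing has:*

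1. *no constant-ratio FPT approximation, unless FPT = W[1];*
2. *no FPT $p^{1-\varepsilon}$-approximation for any fixed $\varepsilon\in(0,1)$, under SPCH.*

*Proof.* For the first part, intersect the constraints on each pair of variables so that $q\le k^2$, and reject if an intersection is empty. Then apply Lemma 2 with $h=2$ and Proposition 2.

For the second part, suppose such an approximation exists. Let $h=\lceil2/\varepsilon\rceil$ and $k=\lfloor K^{1/h}\rfloor$. We may assume that $K$ is large.

First consider any graph with a $k$-clique. By Proposition 1, we can try a family of $k$-colorings, one of which gives the clique distinct colors. Form an $h$-CSP whose domains are the color classes and which requires every $h$ variables to form a clique. For the right coloring it is satisfiable.

Here $q=\binom kh$ and $p=O(k^h)$, so Lemma 2 applies with $\rho=O(k^{h-2})$. The union $X$ of the resulting lists has $O(k^{h-1})$ vertices. It contains $\binom kh$ distinct $h$-cliques, one for each set of $h$ colors. A graph on $X$ with degeneracy $d$ has at most $|X|\,d^{h-1}$ such cliques. Hence $d=\Omega(k^{1/(h-1)})$, and we find a subgraph on at most $K/2$ vertices with minimum degree $\Omega(K^{1/h^2})$.

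Now take a graph with a $K$-clique. Find such a subgraph, remove it, and repeat until at least $K/2$ vertices have been removed. A $k$-clique remains before each round. The at most $K$ removed vertices span $\Omega(K^{1+1/h^2})$ edges. This is an $O(K^{1-1/h^2})$-approximation in FPT time, contradicting Proposition 3. ∎

Theorems 4 and 5 also hold without parallel arcs, and for an agent who breaks ties by a fixed topological order of the vertices. To see this, subdivide every arc. Then place the new vertices directly after their tails in a topological order, sorted by rank. By Observation 2, $\mathrm{OPT}$ and $L$ are unchanged. The values $m$ and $p$ double, $\mathrm{td}$ grows by at most one, and $\mathrm{fvs}$ does not grow.

## 5 Conclusion

Knowing how the agent breaks ties can save almost all edits, but using this knowledge optimally is W[1]-hard even with zero costs and a small vertex cover. How well it can be used approximately depends on the structure of the task graph. Vertex cover, tree-depth and feedback vertex set give three different answers.

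Two questions remain. Can the second part of Theorem 5 be based on FPT ≠ W[1] alone? And for the parameter $\mathrm{td}+|L|$, is there an FPT approximation with ratio polynomial in $\mathrm{td}$?

## Appendix. The Main Result

Compute a tree decomposition of $H$ of width $k=O(\mathrm{tw})$ in time $2^{O(\mathrm{tw})}m^{O(1)}$ [4]. Turning every bag into a clique gives a chordal graph $H^+$. Fix a perfect elimination ordering of $H^+$, so that the later neighbors of each vertex form a clique of size at most $k$.

Write $u\rightsquigarrow v$ if $v$ is a later neighbor of $u$. Let $N(u)$ be the set of vertices reachable from $u$ in at most $p$ such steps. Then $u\in N(u)$ and $|N(u)|\le(k+1)^p$. For a path $Q$, let $N(Q)$ be the union of these sets over its vertices.

**Lemma 3.** *Every directed $x$–$y$ path in $H$ contains a vertex of $N(x)\cap N(y)$.*

*Proof.* Let $v$ be the vertex of the path that is latest in the elimination ordering. In the subgraph of $H^+$ induced by the vertices of the path, take a shortest $x$–$v$ path. None of its internal vertices precedes both of its neighbors, because these neighbors would be adjacent. Since it ends in the latest vertex, it is increasing. It has at most $p$ edges, so $v\in N(x)$. By symmetry, $v\in N(y)$. ∎

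**Definition 1.** Let $B$ be a prefix. A *$B$-plan* is a pair $(F,P)$, where $P\subseteq F\setminus B$ is an $s$–$t$ path that contains $T$ and all of whose arcs satisfy (1). Its price is that of $F$. The *profile* of a vertex $v$ is $(d_F(v),z(v))$, where $z(v)=\zeta_F(e)$ if an arc $e\in P$ leaves $v$, and $z(v)=\bot$ otherwise.

There are at most $(|L|+1)(|L|^2+1)$ possible profiles.

**Definition 2.** Fix a prefix $B$, a number $K$, and a map $\lambda$ from vertices to profiles. A *witness* for an arc $e$ is a triple $(F,P,Q)$ such that:

- $(F,P)$ is a $B$-plan of price at most $K$, and $e\in P$;
- $Q$ consists of $e$ followed by a shortest path in $F$ from the head of $e$ to $t$;
- every $v\in N(Q)$ has profile $\lambda(v)$.

**Lemma 4.** *In time $(2p|L|)^{O(k)}m^{O(1)}$, one can find a witness for a given arc $e$ or decide that none exists.*

*Proof.* Give every arc three bits, for membership in $F$, $P$ and $Q$. Label every vertex with a profile $(d,z)$, bits for membership in $P$ and $Q$, and a counter $c\in\{0,\dots,p+1\}$. Call an arc $f=(u,v)$ *tight* if $d(u)=w(f)+d(v)<\infty$. Impose the following conditions.

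1. *Distances.* We have $d(t)=0$, and $d(u)\le w(f)+d(v)$ for every $f=(u,v)\in F$. Each $u\ne t$ with $d(u)<\infty$ has a tight outgoing arc in $F$. In a DAG this is equivalent to $d=d_F$.
2. *Paths.* Each vertex has the in-degree and out-degree in $P$ that its bit prescribes for an $s$–$t$ path. The same holds in $Q$, for a path from the tail of $e$ to $t$. In a DAG these degree conditions force paths. Also, $T\cup\{e\}\subseteq P\subseteq F\setminus B$ and $e\in Q\subseteq F$, and all arcs of $Q$ other than $e$ are tight.
3. *Choices.* We have $z(u)=\bot$ exactly when no arc of $P$ leaves $u$. Otherwise $z(u)\le\beta r$, and $z(u)\le w(f)+\beta d(v)$ for every $f=(u,v)\in F$, with equality if $f\in P$ and strictly if $f\in B$.
4. *Agreement.* We have $c=0$ on $Q$, and $c(v)\le c(u)+1$ whenever $u\rightsquigarrow v$. Every $v$ with $c(v)\le p$ has profile $\lambda(v)$. Such counters exist exactly when the profiles agree with $\lambda$ on $N(Q)$.

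Each condition concerns an arc and its ends, or vertices of one bag, or whether a vertex has zero, one, or at least one incident arc of some kind. There are only $O(1)$ kinds.

We run the usual dynamic program on a nice tree decomposition in which every arc is introduced once. A state stores the labels in the bag and, for each bag vertex, these counts capped at two. An arc's bits and price are fixed when it is introduced. Counts are added at join nodes and checked at forget nodes. This finds a cheapest valid assignment in the stated time, and we compare its price with $K$. ∎

*Proof of Lemma 1.* Use the same program without $e$, $Q$, $B$ and the counters. Extend the label of each vertex $u\ne t$ on $P$ by the name of its outgoing arc in $P$. In condition 3, require strictness for exactly the arcs ranked before that one. The conditions now say that the agent follows $P$. There are $(2|L|\Delta)^{O(1)}$ labels per vertex. ∎

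We can now prove the main result.

**Theorem 1** (restated). *$T$-path-Editing admits a $p$-approximation running in time $(2|L|)^{(\mathrm{tw}+2)^{O(p)}}\cdot m^{O(1)}$.*

*Proof.* Put $x=p(p+1)(k+1)^p$, and apply Proposition 1 with $\Lambda$ the set of profiles. For each map $\lambda$ in the family and each $K\in\{0,\dots,m\}$, do the following.

1. Start with $B=\emptyset$. While the first unbanned arc at some vertex has no witness, add it to $B$.
2. Starting at $s$, repeatedly follow the first unbanned arc. Discard the attempt unless this gives an $s$–$t$ path $e_1,\dots,e_h$.
3. For the final $B$, take a witness $(F_i,P_i,Q_i)$ for each $e_i$, and form
$$F=F_0\cup Q_1\cup\dots\cup Q_h,\qquad\text{where } F_0=F_1\cap\dots\cap F_h.$$

Return the cheapest of these sets $F$ that is a solution. If there is none, report infeasibility.

**The correct attempt.** Let $F^*$ be an optimal solution with agent's path $P^*$. Extend each $e\in P^*$ to a path $Q_e$ by a shortest path in $F^*$ from its head to $t$. The union of the sets $N(Q_e)$ has at most $x$ vertices. So some $\lambda$ in the family agrees on this union with the profiles of $(F^*,P^*)$. Consider this $\lambda$ and $K=\mathrm{OPT}$.

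As long as $B\cap P^*=\emptyset$, Observation 1 shows that $(F^*,P^*,Q_e)$ is a witness for each $e\in P^*$. Hence no arc of $P^*$ is ever banned, and $s$ keeps an unbanned arc. Each arc followed in step 2 lies on the path of a $B$-plan, so its head is $t$ or has an unbanned outgoing arc. Step 2 therefore reaches $t$, and $h\le p$.

**The path contains $T$.** Fix a topological order and an arc $f\in T$. Cut the order directly after the tail of $f$. Every $s$–$t$ path crosses this cut exactly once. Let $e_i$ be the crossing arc of our path. The path $P_i$ contains both $e_i$ and $f$, so $e_i=f$.

**The price.** Since $\bigcap_iF_i\subseteq F\subseteq\bigcup_iF_i$, every edit made by $F$ is made by some $F_i$. So the price of $F$ is at most $hK\le p\cdot\mathrm{OPT}$.

**Distances in the merged graph.** Write $\lambda(v)=(\delta(v),\pi(v))$. Let $U$ be the set of vertices of $Q_1,\dots,Q_h$. Then $t\in U$ and $\delta(t)=0$. Cutting a path of $F$ from $U$ to $t$ at all its vertices in $U$ divides it into *pieces*. Each piece is a single arc of some $Q_j$ or lies entirely in $F_0$.

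**Claim 2.** *For every $u\in U$, we have $d_F(u)\ge\delta(u)$.*

*Proof of Claim 2.* It suffices to show that $\delta(a)\le w(R)+\delta(b)$ for each piece $R$ from $a$ to $b$. If $R$ is an arc of $Q_j$, this is the triangle inequality in $F_j$.

Otherwise $R\subseteq F_0$. Choose $i$ and $j$ with $a$ on $Q_i$ and $b$ on $Q_j$. By Lemma 3, $R$ contains a vertex $v\in N(Q_i)\cap N(Q_j)$, and so $d_{F_i}(v)=\delta(v)=d_{F_j}(v)$. The triangle inequalities in $F_i$ and $F_j$ give
$$\delta(a)\le w(aRv)+\delta(v),\qquad \delta(v)\le w(vRb)+\delta(b).$$
Adding them proves the claim. ⌟

At the head of $e_i$, Claim 2 holds with equality, because $Q_i\subseteq F$. Thus, if $u$ is the tail of $e_i$,
$$\zeta_F(e_i)=\zeta_{F_i}(e_i)=\pi(u)\le\beta r.$$

**The agent follows the path.** It remains to compare $e_i$ with the other arcs leaving $u$.

**Claim 3.** *Let $f\in F$ leave $u$, with $\zeta_F(f)<\infty$. There is an index $j$ such that $f\in F_j$, the vertex $u$ has profile $\lambda(u)$ in $(F_j,P_j)$, and $\zeta_{F_j}(f)\le\zeta_F(f)$.*

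*Proof of Claim 3.* Let $a$ be the head of $f$. Extend $f$ by a shortest $a$–$t$ path in $F$, and let $R$ be the first piece of the resulting path, ending at $b$. By Claim 2, $d_F(a)\ge w(aRb)+\delta(b)$. So it suffices to find a plan that contains $f$, gives $u$ the profile $\lambda(u)$, and gives $a$ distance at most $w(aRb)+\delta(b)$.

If $R$ is an arc of some $Q_j$, then plan $j$ works. Otherwise $R\subseteq F_0$. Choose $j$ with $b$ on $Q_j$, and take a vertex $v\in N(u)\cap N(b)$ on $R$.

If $v=u$, then $u\in N(Q_j)$. Plan $j$ works, since $R\subseteq F_j$ and $d_{F_j}(b)=\delta(b)$.

If $v\ne u$, then $d_{F_i}(v)=\delta(v)=d_{F_j}(v)$. Plan $i$ works, since
$$d_{F_i}(a)\le w(aRv)+d_{F_j}(v)\le w(aRb)+\delta(b).$$
This proves the claim. ⌟

As $\pi(u)\ne\bot$, the vertex $u$ lies on the path of the plan given by Claim 3. Condition (1) for that plan yields
$$\zeta_F(e_i)=\pi(u)\le\zeta_{F_j}(f)\le\zeta_F(f),$$
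and the first inequality is strict if $f\in B$. So $e_i$ satisfies (1) in $F$. It is the first unbanned arc at $u$, and by Observation 1 the agent takes it. Hence $F$ is a solution.

**Running time.** There are $(2|L|)^{O(x)}m^{O(1)}$ attempts, and each calls Lemma 4 $O(m^2)$ times. Since $x=(\mathrm{tw}+2)^{O(p)}$, the stated bound follows. ∎
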